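# The cost of MIR inequalities: lower bounds for linear formulations of the mixed-integer knapsack set

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixed-integer rounding (MIR) inequalities are the simplest members of the multi-step MIR and mingling families. We ask how many linear inequalities, in any extended space, are needed to imply the MIR inequalities of one row. For every row with positive integer coefficients and a suitable right-hand side, we prove a lower bound in terms of the probability that two random sums of its coefficients coincide. It holds for all upper bounds on the variables, and it covers formulations that imply only some of the inequalities, and only approximately. For every $\varepsilon>0$ there is $c>0$ such that, if $n\le\Delta\le2^{n^c}$, then for almost all rows in $\{1,\dots,\Delta\}^n$ and an explicit range of right-hand sides, $\Delta^{1-\varepsilon}$ inequalities are needed to come within a factor $n^c$ of the MIR inequalities. Dynamic programming describes the whole convex hull of these sets with $O(n^2\Delta\log\Delta)$ inequalities, so the exponent of $\Delta$ is best possible. We also give lower bounds for explicit rows, randomly perturbed real rows, and aggregations of several rows.

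**Keywords** Mixed-integer rounding · Mingling · Knapsack set · Extended formulation · Additive energy

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Mixed-integer rounding (MIR) turns a row of a mixed-integer program and a parameter $\alpha>0$ into a valid inequality [13, 14]. Kianfar and Fathi [11] iterate the rounding over a sequence of parameters, and Atamtürk and Günlük [2] bring in the bounds of the variables by mingling. Atamtürk and Kianfar [3] combine the two ideas and obtain facets of the mixed-integer knapsack set. The outcome is a hierarchy of relaxations that starts with MIR and moves toward the convex hull. Each inequality has a short formula, but each level contains a continuum of inequalities. For rows with divisible coefficients the hull is well understood [15]. For a general row with integer coefficients up to $\Delta$, dynamic programming gives a formulation whose size is roughly proportional to $\Delta$. It is natural to hope that the lower levels of the hierarchy have much smaller formulations.

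A separate line of work, begun by Yannakakis [19], bounds the size of formulations from below. Knapsack polytopes with $n$ variables can require size $2^{\Omega(\sqrt n)}$ [16]; see also [4]. The exponent was raised to $\Omega(n/\log n)$ in [9] and recently to $\Omega(n)$ in [20]. These results encode another hard polytope in the digits of specially built coefficients, and they concern the whole hull. For systems with many rows, Rothvoss's theorem on matchings [17] shows that one round of rounding cuts can already require exponential size. Approximate formulations of such a round for packing problems are studied in [7]. On the algorithmic side, Chvátal [6] proves lower bounds for a class of knapsack algorithms, and Abboud et al. [1] show under the strong exponential time hypothesis that dynamic programming for subset sum is essentially optimal in the worst case. None of these results tells us what the MIR inequalities of a given row cost.

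In this paper we prove a lower bound on that cost for every row with positive integer coefficients, at a suitable right-hand side. Let $\rho_g$ be the probability that two independent sums of $g$ randomly selected coefficients are equal. Up to losses made explicit in Theorem 1, a formulation with $R$ inequalities implies at most a fraction $R\rho_g$ of the MIR inequalities. This remains true if the inequalities only have to hold approximately.

For almost all rows with $n\le\Delta\le2^{n^c}$, and for explicit rows such as $a_j=j^p$, the resulting bound is $\Delta^{1-\varepsilon}$. For these rows, additional variables save almost nothing over listing MIR inequalities one at a time. If moreover $n=\Delta^{o(1)}$, then every level of the hierarchy, from one-step MIR to the convex hull, costs between $\Delta^{1-\varepsilon}$ and $\Delta^{1+o(1)}$.

Two ingredients of the proof come from earlier work. The decomposition of a measure into dense pieces is due to Göös et al. [10] and Kothari, Meka and Raghavendra [12]. Testing a relaxation against a truncated density is the pseudo-calibration idea of Barak et al. [5]. Here the only randomness available is the single number $1/\alpha$, and we use additive collisions in place of independence. The sharp exponent comes from estimating low frequencies separately on each piece and high frequencies jointly over the pieces.

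Section 2 fixes the notation. We prove the general bound in Sect. 3 and apply it to explicit and random rows in Sect. 4. Sections 5 and 6 treat real coefficients and aggregated rows, and Sect. 7 discusses what remains open.

## 2 MIR inequalities and extended formulations: a brief review

Let $N=\{1,\dots,n\}$ and consider the mixed-integer knapsack set
$$K:=\{(x,s)\in\mathbb Z_+^n\times\mathbb R_+:\ ax+s\ge b,\ x\le u\},$$
where each $u_j$ is a positive integer or infinite. We write $\{z\}$ for the fractional part of $z$ and $\|z\|$ for its distance to the nearest integer. Logarithms are to base 2.

For $\alpha>0$ put $\theta=1/\alpha$ and $f=\{\theta b\}$, and suppose $f\ne0$. The MIR inequality with parameter $\alpha$ is
$$\sum_{j\in N}\mu(a_j)x_j+s\ge\mu(b),\qquad \mu(z):=\alpha f\lfloor\theta z\rfloor+\alpha\min\{f,\{\theta z\}\}.\tag{1}$$
It is valid for $K$, and it is the two-step mingling inequality in which no bound is used [3]. A formulation that implies the family of [3] therefore implies (1) for every $\alpha$.

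Let $\gamma_f(z):=\min\{\{z\}/f,\ (1-\{z\})/(1-f)\}$. Then $\mu(z)=fz+\alpha f(1-f)\gamma_f(\theta z)$, so (1) is equivalent to
$$L_\theta(x,s):=\sum_{j\in N}\gamma_f(\theta a_j)x_j+\frac{\theta s}{f}+\frac{\theta(ax+s-b)}{1-f}\ \ge\ 1.\tag{2}$$

A *relaxation* is a polyhedron $P$ that contains $K$ and lies in the LP relaxation of $K$. The *size* of a polyhedron is the least number of inequalities in a linear system whose solution set projects onto it. Equations and additional variables are free.

Every term of $L_\theta$ is nonnegative on the LP relaxation. Following Goemans [8], we say that $P$ satisfies (2) *within a factor* $\Gamma$ if $L_\theta\ge1/\Gamma$ on $P$. If this fails, then minimizing $L_\theta$ over $P$ leaves an integrality gap larger than $\Gamma$. Define
$$\Theta_\Gamma(P):=\{\theta\in(0,1):\ \|\theta b\|\ge1/\Gamma,\ \ L_\theta\ge1/\Gamma\text{ on }P\}.$$
Its Lebesgue measure is the fraction of the MIR inequalities that $P$ captures. If $b$ is a nonzero integer and $P$ satisfies all MIR inequalities within a factor $\Gamma\ge4$, then
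$$\operatorname{vol}\Theta_\Gamma(P)=1-2/\Gamma\ge1/2.\tag{3}$$

Since $\gamma_f(z)\le\|z\|/\|f\|$, for each $\theta\in\Theta_\Gamma(P)$ the inequality
$$\sum_{j\in N}\|\theta a_j\|\,x_j\ge\Gamma^{-2}\tag{4}$$
is valid for
$$Q(P):=\{x:\ (x,0)\in P,\ ax=b\}\subseteq\mathbb R^n_+.$$
The size of $Q(P)$ is at most that of $P$.

We need two standard facts.

**Lemma 1** [19] *Let $X$ be a nonempty finite subset of a polyhedron $Q$ of size at most $R$. There are at most $R+1$ functions $\psi_l:X\to[0,1]$, each with maximum 1, such that every affine function that is nonnegative on $Q$ agrees on $X$ with a nonnegative combination of the $\psi_l$.*

*Proof* Fix a lift of each point of $X$. Take the constant function 1 and the slacks of the inequalities at these lifts. Discard the functions that vanish on $X$, scale the others, and apply Farkas' lemma. □

**Lemma 2** *If the $a_j$ and $b$ are positive integers, then $\operatorname{conv}(K)$ has size $O(nb\log 2b)$.*

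*Proof* Represent the integers $0\le x_j'\le\min\{u_j,b\}$ as the subset sums of $O(\log 2b)$ fixed numbers. Build the acyclic network that accepts or rejects these numbers one at a time and records the accumulated weight, capped at $b$. It has $O(nb\log2b)$ arcs. Its unit flows project onto the convex hull of the points $(x',s')$ with $s'=\max\{0,b-ax'\}$. Since $K$ is closed under increasing variables within their bounds, adding $x'\le x\le u$ and $s\ge s'$ gives $\operatorname{conv}(K)$. □

## 3 A lower bound for every row

For independent uniform indices $v_1,\dots,v_{2g}\in N$, define
$$\rho_g:=\Pr\,[\,a_{v_1}+\dots+a_{v_g}=a_{v_{g+1}}+\dots+a_{v_{2g}}\,].$$
This is the normalized additive energy of the row. Put $e(z):=\exp(2\pi\sqrt{-1}\,z)$. For integer coefficients, orthogonality gives
$$\rho_g=\int_0^1|\varphi(\theta)|^{2g}\,d\theta,\qquad \varphi(\theta):=\frac1n\sum_{j\in N}e(\theta a_j).\tag{5}$$

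**Theorem 1** *Let $a\in\{1,\dots,\Delta\}^n$ and $\ell=\lceil4\log 4\Delta\rceil$. There is an integer $b\in[1,\ell\Delta]$ with the following property. For all bounds $u$, all positive integers $g$ and $\lambda$, every integer $\Gamma\ge\ell$, and every relaxation $P$ of size $R$,*
$$\operatorname{vol}\Theta_\Gamma(P)\ \le\ R\;\Gamma^{900\lambda g}\,\rho_g^{\,1-1/\lambda}.\tag{6}$$
*In particular, a relaxation that satisfies all MIR inequalities within a factor $\Gamma$ has size at least $\frac12\Gamma^{-900\lambda g}\rho_g^{-(1-1/\lambda)}$.*

For later use, in Sects. 3.1 and 3.2 we allow each $a_j$ to be a vector in $\{1,\dots,\Delta\}^m$. Then $\theta$ ranges over $[0,1]^m$, the product $\theta a_j$ is an inner product, and $\ell:=\lceil4m\log 4m\Delta\rceil$. Formula (5) holds with the integral taken over $[0,1]^m$. Theorem 1 needs only $m=1$.

### 3.1 Dense measures

For $v\in N^k$, let $x(v)\in\mathbb Z_+^n$ count the occurrences of each index in $v$. Let $\omega$ be a nonnegative measure on $N^k$, with total mass $|\omega|$. For $J\subseteq[k]:=\{1,\dots,k\}$ put
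$$M_J(\omega):=n^{|J|}\max_{\sigma\in N^J}\omega(v_J=\sigma).$$
We call $\omega$ *$\Lambda$-dense outside $I$* if $M_J(\omega)\le\Lambda^{|J|}|\omega|$ for all $J\subseteq[k]\setminus I$. When $I=\emptyset$ we call it *$\Lambda$-dense*. The next lemma is the basic step of the decompositions in [10, 12].

**Lemma 3** *Let $\omega\neq0$ and $\Lambda\ge1$. There are $I\subseteq[k]$ and $\sigma\in N^I$ such that the restriction $\omega'$ of $\omega$ to $\{v_I=\sigma\}$ is $\Lambda$-dense outside $I$ and satisfies $|\omega'|\ge(\Lambda/n)^{|I|}|\omega|$.*

*Proof* Choose $(I,\sigma)$ to maximize $(n/\Lambda)^{|I|}\omega(v_I=\sigma)$. Comparison with the sets $I\cup J$ gives density. Comparison with the empty set gives the bound on the mass. □

We first use this lemma to choose the right-hand side.

**Lemma 4** *If $n\ge\ell^2$, there are $k\in[\ell]$, $b\in\{1,\dots,\ell\Delta\}^m$, and a 2-dense probability measure $\nu$ on $N^k$ such that every $v$ in its support has distinct entries and satisfies $\sum_ia_{v_i}=b$.*

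*Proof* Put $y=\ell/m$. Then $2^{y/2}\ge y$ and $2^{y/2}>2m\Delta$. Hence $2^y>2\ell\Delta$, and so $2^\ell>2(\ell\Delta)^m$.

A uniform $v\in N^\ell$ has distinct entries with probability at least $1/2$, and $\sum_ia_{v_i}$ takes at most $(\ell\Delta)^m$ values. Thus for some $b_0$, the event that the entries are distinct and the sum is $b_0$ has probability greater than $2^{-\ell}$. Let $\omega$ be the distribution conditioned on this event, and apply Lemma 3 with $\Lambda=2$. We get
$$(2/n)^{|I|}\le\omega(v_I=\sigma)<2^\ell n^{-|I|},$$
so $|I|<\ell$. Take $k=\ell-|I|$ and $b=b_0-\sum_{i\in I}a_{\sigma_i}$, and let $\nu$ be the law of the remaining coordinates given $v_I=\sigma$. □

For $h\in\mathbb Z^k$, let $|h|$ be the number of its nonzero entries, and put
$$\widehat\omega(h,\theta):=\sum_{v\in N^k}\omega(v)\,e\Big(\sum_{i=1}^k h_i\,\theta a_{v_i}\Big).$$

**Lemma 5** *Let $h$ have support $J$, and let $q$ be a positive integer with $q|J|\ge2g$. Then*
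$$\int|\widehat\omega(h,\theta)|^{2q}\,d\theta\le\big(M_J(\omega)\,|\omega|\big)^q\rho_g.$$

*Proof* Let $p(z)$ be the $\omega^{\otimes q}$-measure of the tuples $(v^1,\dots,v^q)$ with $\sum_{l=1}^q\sum_{i\in J}h_ia_{v_i^l}=z$. By Parseval's identity, the integral equals $\sum_zp(z)^2$, which is at most $|\omega|^q\max_zp(z)$.

The value $p(z)$ is at most $M_J(\omega)^q$ times the probability of the same equation for independent uniform indices. By Fourier inversion and Hölder's inequality, that probability is at most
$$\int\prod_{i\in J}|\varphi(h_i\theta)|^q\,d\theta\le\prod_{i\in J}\Big(\int|\varphi(h_i\theta)|^{q|J|}\,d\theta\Big)^{1/|J|}\le\rho_g.$$
The last step uses (5), the bound $|\varphi|\le1$, and the fact that multiplication by a nonzero integer preserves Lebesgue measure modulo 1. □

### 3.2 A signed test function

The idea of the proof is as follows. Suppose we reweight each solution $v$ by a product of kernels that favor coefficients close to multiples of $\alpha$. If the entries of $v$ were independent, the weighted average of the points $x(v)$ would violate (4). This cannot happen when (4) is valid. However, the low-degree part of the product does produce a violation, at the price of some negative weights. We show that, for most $\theta$, the functions of Lemma 1 cannot detect these negative weights.

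**Proposition 1** *Let $g,\lambda,k,\Gamma$ be positive integers with $\Gamma\ge\max\{k,2\}$, and let $\nu$ be a $\Gamma^2$-dense probability measure on $N^k$. Let $Q\subseteq\mathbb R^n_+$ be a polyhedron of size at most $R$, where $R\ge1$, that contains $x(v)$ for all $v$ in the support of $\nu$. Then the set of $\theta$ for which (4) is valid for $Q$ has measure at most $R\,\Gamma^{900\lambda g}\rho_g^{1-1/\lambda}$.*

*Proof* Write $\rho=\rho_g$ and set
$$t=2g,\qquad r=2\lambda t,\qquad d=r+t,\qquad H=\Gamma^8,\qquad B=H^{2(d+1)}.$$
Since $d+1\le7\lambda g$, we have $B^8\le\Gamma^{900\lambda g}$.

Let $\mathcal H$ be the set of $h\in\mathbb Z^k$ with $\max_i|h_i|\le H$ and $|h|\le d+1$. At most $(2kH)^j\le(H^2/2)^j$ of these vectors have $|h|=j$. Therefore
$$|\mathcal H|\le B,\qquad\sum_{h\in\mathcal H\setminus\{0\}}H^{-4|h|}\le H^{-2}.\tag{7}$$
There are also at most $B$ sets $I\subseteq[k]$ with $|I|<r$.

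*Step 1: the test function.* For $z\in\mathbb R^k$ define
$$S(z):=\Gamma^5\sum_{i=1}^k(1-\cos2\pi z_i)-1.$$
The absolute values of its Fourier coefficients sum to at most $2\Gamma^6\le H$. Let
$$F(y):=\sum_{-H<j<H}(1-|j|/H)\,e(jy)$$
be the Fejér kernel, which is nonnegative, and define
$$D(z):=\sum_{J\subseteq[k],\ |J|\le d}\ \prod_{i\in J}\big(F(z_i)-1\big).$$
The Fourier coefficients $D_h$ of this real function lie in $[0,1]$, and $D_0=1$. They vanish unless $|h|\le d$ and $\max_i|h_i|<H$. Hence $D$, and every partial sum of its Fourier series, is bounded in absolute value by $B$.

The product $DS$ has its frequencies in $\mathcal H$, and each of its coefficients has absolute value at most $H$. Because $\int_0^1F(y)(1-\cos2\pi y)\,dy=1/H$, its constant coefficient is $\Gamma^5k/H-1\le-3/4$.

Given $\theta$, we view $S$ and $D$ as functions of $v$ by putting $z_i=\theta a_{v_i}$. Consider the condition
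$$|\widehat\nu(h,\theta)|\le H^{-4|h|}\quad\text{for all }h\in\mathcal H\setminus\{0\}.\tag{8}$$
If it holds, then (7) gives
$$\int DS\,d\nu\le-\frac34+\frac1H\le-\frac12.\tag{9}$$

For a fixed nonzero $h\in\mathcal H$, take $q=\lceil t/|h|\rceil$, so that $t\le q|h|\le d+1$. By Lemma 5 and Markov's inequality, the bound in (8) fails for this $h$ on a set of measure at most $(H^8\Gamma^2)^{q|h|}\rho\le B^5\rho$. Thus (8) fails on a set of measure at most $B^6\rho$.

*Step 2: decomposition of the formulation.* Intersect $Q$ with the hyperplane $\sum_jx_j=k$. This keeps the points $x(v)$ and does not increase the size. Take the functions $\psi_l$ of Lemma 1 for this polyhedron and these points, and regard them as functions on the support of $\nu$. Let $p_l:=|\psi_l\nu|\in(0,1]$.

Set $\Lambda=\Gamma^2\rho^{-1/r}$. For each $l$, start with the measure $\psi_l\nu\le\nu$. While the remaining measure has mass greater than $\rho$, apply Lemma 3 to it and remove the resulting restriction $\omega$. We call $\omega$ a *piece* and the corresponding set $I$ its *core*. The process stops because the support shrinks at each step. Every core satisfies
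$$\rho\,(\Lambda/n)^{|I|}<|\omega|\le\nu(v_I=\sigma)\le(\Gamma^2/n)^{|I|},$$
and hence $|I|<r$. We have written $\psi_l\nu$ as a sum of pieces and a remainder of mass at most $\rho$. This decomposition does not depend on $\theta$.

For a core $I$, write $D=D^I+E^I$, where $D^I$ collects the frequencies with at most $t$ nonzero entries outside $I$. Since $|I|+t\le d$,
$$D^I(z)=\prod_{i\in I}F(z_i)\sum_{J\subseteq[k]\setminus I,\ |J|\le t}\ \prod_{i\in J}\big(F(z_i)-1\big).\tag{10}$$
Every frequency $h$ of $E^I$ has $|h|>t$.

*Step 3: low frequencies.* Call a piece $\omega$ with core $I$ *quiet* at $\theta$ if
$$|\widehat\omega(h,\theta)|\le H^{-4|h|}|\omega|$$
for all $h\in\mathcal H$ that vanish on $I$ and have $1\le|h|\le t$. The first product in (10) is a nonnegative constant on the support of $\omega$. If $\omega$ is quiet, then by (7) the sum in (10) has integral at least $(1-H^{-2})|\omega|$. Hence
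$$\int D^I\,d\omega\ge0\quad\text{for every quiet piece }\omega.\tag{11}$$

For each $h$ in this definition, $q=\lceil t/|h|\rceil$ satisfies $t\le q|h|\le2t$. The piece is $\Lambda$-dense outside $I$. By Lemma 5, the condition on $h$ therefore fails on a set of measure at most
$$(H^8\Lambda)^{q|h|}\rho\le B^5\rho^{1-2t/r}=B^5\rho^{1-1/\lambda}.$$
Let $Y(\theta)$ be the total mass, summed over all $l$, of the remainders and of the pieces that are not quiet at $\theta$. Then
$$\int Y\,d\theta\le(R+1)\big(\rho+B^6\rho^{1-1/\lambda}\big)\le4RB^6\rho^{1-1/\lambda}.\tag{12}$$

*Step 4: high frequencies.* Let $\omega_{l,I}$ be the sum of all pieces of $\psi_l\nu$ with core $I$, and put
$$Z(\theta):=\sum_l\sum_{|I|<r}\ \sum_{h\in\mathcal H,\ |h|>t}\frac{|\widehat{\omega_{l,I}}(h,\theta)|^2}{p_l}.$$
We have $|\omega_{l,I}|\le p_l$. Since $\omega_{l,I}\le\nu$, we also have $M_J(\omega_{l,I})\le\Gamma^{2|J|}\le B$ whenever $|J|\le d+1$. By Lemma 5 with $q=1$, each term of $Z$ has integral at most $B\rho$. Therefore
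$$\int Z\,d\theta\le2RB^3\rho.\tag{13}$$

*Step 5: conclusion.* Call $\theta$ *good* if (8) holds, $Y(\theta)\le(8HB)^{-1}$, and $Z(\theta)\le(8HB)^{-2}$. By Step 1, (12) and (13), the values that are not good have measure at most
$$B^6\rho+32HRB^7\rho^{1-1/\lambda}+128H^2RB^5\rho\ \le\ RB^8\rho^{1-1/\lambda}.$$
It remains to show that (4) is not valid for $Q$ when $\theta$ is good.

Suppose it is valid. From $1-\cos2\pi y\ge8\|y\|^2$ we obtain
$$\Gamma^5(1-\cos2\pi y)+1/\Gamma\ge2\Gamma^2\|y\|.$$
As $x\ge0$ and $\sum_jx_j=k\le\Gamma$, the affine function $\Gamma^5\sum_j(1-\cos2\pi\theta a_j)x_j-1$ is then nonnegative on the polyhedron of Step 2. Its value at $x(v)$ is $S$. By Lemma 1, $S=\sum_lw_l\psi_l$ on the support of $\nu$, with all $w_l\ge0$. Since $S\le H$ and $\max\psi_l=1$,
$$w_l\le H,\qquad\sum_lw_lp_l=\int S\,d\nu\le H.$$

Now expand $\int DS\,d\nu=\sum_lw_l\int D\,\psi_l\,d\nu$ along the decomposition. By (11), the terms $\int D^I\,d\omega$ of the quiet pieces are nonnegative. The corresponding terms of the other pieces, together with the remainders, contribute at least $-HB\,Y(\theta)\ge-1/8$. By the Cauchy–Schwarz inequality, the terms $E^I$ contribute in absolute value at most
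$$\sum_l\sum_{|I|<r}\ \sum_{h\in\mathcal H,\ |h|>t}w_l\,|\widehat{\omega_{l,I}}(h,\theta)|\le\Big(B^2\sum_lw_l^2p_l\Big)^{1/2}Z(\theta)^{1/2}\le HB\,Z(\theta)^{1/2}\le\frac18.$$
Thus $\int DS\,d\nu\ge-1/4$, which contradicts (9). □

### 3.3 Proof of the theorem and first consequences

*Proof of Theorem 1* Every relaxation has size $R\ge1$. If $n<\ell^2$, then $\rho_g\ge n^{-g}\ge\Gamma^{-2g}$, and (6) is trivial for any $b$.

Otherwise take $k$, $b$ and $\nu$ from Lemma 4. The points $x(v)$ in the support are 0–1 solutions of $ax=b$, so they belong to $Q(P)$ for every choice of $u$. Inequality (4) is valid for $Q(P)$ whenever $\theta\in\Theta_\Gamma(P)$. Proposition 1 now gives (6), and the last statement follows from (3). □

*Remark 1* Inequality (6) should be compared with what a plain list of cuts achieves. There are $8b$ multiples $\theta_0$ of $1/(16b)$ in $(0,1)$ with $1/4\le\{\theta_0b\}<3/4$. Fix one of them, and let $\theta_0\le\theta\le\theta_0+1/(16b)$. Put $y=ax+s-b$. On the LP relaxation we have $ax\le b+y$, and so
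$$L_{\theta_0}\le4\Big(\sum_j\|\theta a_j\|x_j+(\theta-\theta_0)(b+y)+\theta_0(s+y)\Big)\le3L_\theta+\frac14.$$
Thus $L_{\theta_0}\ge1$ implies $L_\theta\ge1/4$. Adding $R\le8b$ of these cuts to the LP relaxation gives $\operatorname{vol}\Theta_4\ge R/(16b)\ge R/(16\ell\Delta)$. For the rows of Sect. 4, inequality (6) shows that no formulation of size $R$ achieves more than $R/\Delta^{1-\varepsilon}$.

Theorem 1 also gives a necessary condition for a small formulation to exist. The value $|\varphi(\theta)|$ measures how strongly the coefficients cluster modulo $\alpha=1/\theta$. A small formulation is possible only if they cluster for many values of $\alpha$.

**Corollary 1** *In the setting of Theorem 1, let $\eta=\Gamma^{-900\lambda^2}$ and $\tau=\operatorname{vol}\{\theta\in[0,1]:|\varphi(\theta)|>\eta\}$. Every relaxation that satisfies all MIR inequalities within a factor $\Gamma$ has size at least $\frac14\Gamma^{-900\lambda}\tau^{-(1-2/\lambda)}$.*

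*Proof* We have $\tau>0$ because $\varphi(0)=1$. Let $g$ be the least positive integer with $\eta^{2g}\le\tau$. Then $\rho_g\le2\tau$ by (5). By the minimality of $g$, we have $\Gamma^{900\lambda g}=\eta^{-g/\lambda}\le\Gamma^{900\lambda}\tau^{-1/(2\lambda)}$. Apply Theorem 1. □

*Remark 2* A row with divisible coefficients has at most $1+\log\Delta$ distinct coefficients. Then $\rho_g\ge(1+\log\Delta)^{-g}$, and (6) imposes no restriction.

## 4 Tight bounds for explicit and random rows

For the right-hand side of Theorem 1, Lemma 2 describes the convex hull with $O(n\Delta\log^22\Delta)$ inequalities. We now show that the lower bound can match this dependence on $\Delta$.

*Example 1* Let $a_j=j^p$ for a fixed integer $p\ge2$, so that $\Delta=n^p$. Hua's lemma [18, Lemma 2.5] states that for every $\varepsilon>0$,
$$\int_0^1\Big|\sum_{j=1}^ne(\theta j^p)\Big|^{2^p}d\theta=O(n^{2^p-p+\varepsilon}).$$
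Hence $\rho_g\le n^{-p+o(1)}$ for $g=2^{p-1}$. Given $\varepsilon>0$, choose $\lambda$ large and then $c>0$ small. For large $n$ and the right-hand side of Theorem 1, satisfying the MIR inequalities within a factor $n^c$ requires size $\Delta^{1-\varepsilon}$. □

*Example 2* A classical power-sum construction gives rows with much larger coefficients. Let $p=n+1$ be prime, let $g<p$, and put
$$a_j=\sum_{i=1}^g(j^i\bmod p)\,(gp)^{i-1},\qquad\Delta=(gp)^g.$$
Adding $g$ of these numbers produces no carries in base $gp$. Their sum therefore determines the first $g$ power sums of the indices modulo $p$. By Newton's identities it determines the multiset of indices, so $\rho_g\le(g/n)^g$.

Take $\Gamma=\lceil n^{2c}\rceil$, with $\lambda$ large and then $c$ small in terms of $\varepsilon$. For large $n$ and all $g\le n^c$, Theorem 1 again gives the lower bound $\Delta^{1-\varepsilon}$. □

For random rows we use the following estimate. We write $\rho_g(M)$ for the value of $\rho_g$ computed from the coefficients indexed by $M\subseteq N$. Asymptotic statements refer to $n\to\infty$.

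**Lemma 6** *Fix $\varepsilon\in(0,1)$, and let $c>0$ be sufficiently small. Let $n\le W\le2^{n^c}$ and $\Gamma=\lceil n^{2c}\rceil$. Suppose that the $a_j$ are independent integer vectors, none of which takes any value with probability greater than $1/W$. There are $g$ and $\lambda$ such that, for each fixed $M$ with $|M|\ge n/4$, with probability $1-o(1)$,*
$$\Gamma^{900\lambda g}\rho_g(M)^{1-1/\lambda}\le\tfrac12W^{-(1-\varepsilon)}.$$

*Proof* Take $\lambda=\lceil4/\varepsilon\rceil$ and $g=\lceil2\log W/\log n\rceil$, so that $W^2\le n^g\le W^3$.

Two random $g$-tuples from $M$ are rearrangements of each other with probability at most $(g/|M|)^g\le n^{-g/2}\le1/W$. If they are not, then some $a_j$ occurs with a nonzero multiplier in the difference of the two sums. Conditioning on the other coefficients shows that this difference vanishes with probability at most $1/W$. Thus $\mathbb E\rho_g(M)\le2/W$.

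By Markov's inequality, $\rho_g(M)\le W^{-1+1/\lambda}$ with probability $1-o(1)$. In that case $\rho_g(M)^{1-1/\lambda}\le W^{-1+\varepsilon/2}$. Finally, $\Gamma\le n^{3c}$ gives $\Gamma^{900\lambda g}\le W^{8100\lambda c}\le W^{\varepsilon/4}$ for small $c$. □

For random rows the right-hand side need not be chosen specially. In the 0–1 case we allow variables to be complemented before rounding, as is done for cover and pack inequalities [3, Sect. 6].

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $n\le\Delta\le2^{n^c}$ and $\ell=\lceil4\log4\Delta\rceil$, and let $a$ be uniform in $\{1,\dots,\Delta\}^n$. With probability $1-o(1)$, both of the following statements hold.*

*(i) For all $u$ and all integers $b$ with $\ell\Delta\le b\le n^{2c}\Delta/2$, every relaxation that satisfies the MIR inequalities within a factor $n^c$ has size at least $\Delta^{1-\varepsilon}$.*

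*(ii) For $u=(1,\dots,1)$ and all integers $b$ with $\ell\Delta\le b\le\sum_ja_j-\ell\Delta$, the same holds for the MIR inequalities of the row obtained by complementing a suitable set of variables.*

*In both cases, the size of $\operatorname{conv}(K)$ lies between $\Delta^{1-\varepsilon}$ and $O(n^2\Delta\log\Delta)$.*

*Proof* Take $c$ small enough for Lemma 6 and for $\Gamma=\lceil n^{2c}\rceil\le n^{1/7}$. Fix a partition of $N$ into three parts, each of size at least $n/4$. For a part $M$, let $\varphi_M$ be the function $\varphi$ computed from $M$. Put $\varphi_0(\theta)=\Delta^{-1}\sum_{z=1}^\Delta e(\theta z)$ and $\eta=n^{-1/3}$.

For fixed $\theta$, Hoeffding's inequality gives
$$\Pr\big[\,|\varphi_M(\theta)-\varphi_0(\theta)|>\eta/2\,\big]\le4\exp(-n^{1/3}/64).$$
Both functions are $2\pi\Delta$-Lipschitz. A union bound over a grid of $O(\Delta/\eta)$ points shows that, with probability $1-o(1)$, we have $|\varphi_M-\varphi_0|\le\eta$ everywhere for all three parts. We assume this, together with the conclusion of Lemma 6 for $W=\Delta$ and all three parts.

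Fix a part $M$ and an integer $\beta$ with $\ell\Delta\le\beta\le\Gamma\Delta/2$. We construct a dense measure on the tuples from $M$ with sum $\beta$. Let $k=\lfloor2\beta/(\Delta+1)\rfloor$, so that $\ell\le k\le\Gamma$. Let $X_j$ be the sum of $j$ coefficients sampled independently from $M$, and let $U_j$ be the sum of $j$ independent uniform elements of $\{1,\dots,\Delta\}$.

If $\|\theta\|\ge2/\Delta$, then $|\varphi_0(\theta)|\le1/4$ and $|\varphi_M(\theta)|\le1/2$. For $k/2\le j\le k$ and every integer $z$, Fourier inversion therefore gives
$$\big|\Pr[X_j=z]-\Pr[U_j=z]\big|\le j\eta\Big(\frac4\Delta+2^{1-j}\Big)\le\frac{5k\eta}\Delta\le\frac1{8k\Delta}.\tag{14}$$
In particular, $\Pr[X_j=z]\le2/\Delta$.

The distribution of $U_k$ is symmetric and unimodal, and it has at most $k\Delta$ values. By the Berry–Esseen theorem, for large $n$ it lies farther than $\Delta$ from its mean with probability at least $1/2$. Since $\beta$ is within $\Delta$ of that mean, $\Pr[U_k=\beta]\ge1/(2k\Delta)$.

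The probability that $X_k=\beta$ and two sampled indices coincide is at most $\binom k2\frac4n\frac2\Delta\le1/(8k\Delta)$. Together with (14), this shows that the indices are distinct and $X_k=\beta$ with probability at least $1/(4k\Delta)$. Let $\nu$ be the distribution on $M^k$ conditioned on this event. With $M$ as the index set, we have
$$M_J(\nu)\le\frac2\Delta\cdot4k\Delta=8k\quad\text{if }|J|\le k/2,\qquad M_J(\nu)\le4k\Delta\le4k\,2^{|J|}\quad\text{if }|J|>k/2.$$
So $\nu$ is $8k$-dense, and hence $\Gamma^2$-dense.

For (i), take $\beta=b$ and any part $M$. Apply Proposition 1 to $Q(P)$ with the variables outside $M$ set to zero. By (3) and Lemma 6, we obtain $\frac12\le\frac12R\Delta^{-(1-\varepsilon)}$.

For (ii), let $T=\sum_ja_j$ and $b'=\min\{b,T-b\}$. Let $M$ be the part of least total weight, so that the weight outside $M$ is at least $2T/3\ge b'$. By adding indices one at a time, we find $C\subseteq N\setminus M$ with
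$$\ell\Delta\le\beta:=b'-\sum_{j\in C}a_j\le(\ell+1)\Delta\le\Gamma\Delta/2.$$
If $b'=b$, complement the variables in $C$. The new row has coefficients $a_j$ on $M$ and right-hand side $\beta$. Otherwise complement the variables in $N\setminus C$, which gives coefficients $-a_j$ on $M$ and right-hand side $-\beta$. The signs do not affect (3) or (4), so the argument for (i) applies in the new variables.

Finally, $\operatorname{conv}(K)$ satisfies all these MIR inequalities, and Lemma 2 applies with $b\le n\Delta$. □

## 5 Rows with real coefficients

The continuous variable can absorb rounding errors, so the method also applies to real rows. The next theorem covers, in particular, any fixed row in $[0,1]^n$ after each coefficient is perturbed independently and uniformly within a subinterval of length $2^{-n^c}$.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $a_1,\dots,a_n$ be independent random variables in $[0,1]$ with densities at most $2^{n^c}$. With probability $1-o(1)$ there is a right-hand side $b$ such that, for all $u$, every relaxation that satisfies all MIR inequalities has size at least $2^{n^c/3}$.*

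*Proof* Take $c$ from Lemma 6 with $\varepsilon=1/2$. Put $W=2^{n^c}$, $\Delta=\lceil W^2\rceil$, $\ell=\lceil4\log4\Delta\rceil$ and $\Gamma=\lceil n^{2c}\rceil$. For large $n$ we have $\ell\le\Gamma$ and $\ell^2\le n$.

Multiply the row by $\Delta$ and rescale $s$. This preserves the family of MIR inequalities. We may thus assume $a_j\in(0,\Delta]$. The integers $\bar a_j=\lceil a_j\rceil$ take each value with probability at most $1/W$. With probability $1-o(1)$, they satisfy the conclusion of Lemma 6 for $M=N$ and are all at least $24\ell$.

Apply Lemma 4 to $\bar a$ to obtain $k\le\ell$, $b\ge24\ell$ and $\nu$. The points $(x(v),k)$ belong to $K$. Let $P$ be a relaxation of size $R$ that satisfies all MIR inequalities, and set
$$Q=\Big\{x:\ (x,k)\in P,\ \bar ax=b,\ \sum_jx_j=k\Big\}.$$
Suppose that $0<\theta\le1/(24\ell)$ and $\|\theta b\|\ge1/4$. On $Q$ we have $0\le ax+k-b\le k$. Since $\|\theta a_j\|\le\|\theta\bar a_j\|+\theta$, it follows that
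$$1\le L_\theta(x,k)\le4\sum_j\|\theta\bar a_j\|x_j+12\theta k\le4\sum_j\|\theta\bar a_j\|x_j+\frac12.$$
Thus (4), written for $\bar a$, is valid for $Q$.

The interval $[0,1/(24\ell)]$ contains at least $b/(48\ell)$ full periods of $\|\theta b\|$. Hence the values of $\theta$ under consideration have measure at least $1/(96\ell)$. Proposition 1 and Lemma 6 give $R\ge W^{1/2}/(48\ell)$, which exceeds $2^{n^c/3}$ for large $n$. □

## 6 Aggregated rows

In practice, the base row is often a nonnegative combination of several constraints [13]. Let $a_j\in\{1,\dots,\Delta\}^m$ and consider
$$K^m:=\Big\{(x,s)\in\mathbb Z_+^n\times\mathbb R_+^m:\ \sum_{j\in N}a_jx_j+s\ge b,\ x\le u\Big\}.$$
Aggregating the rows with multipliers $\theta\in(0,1)^m$ and applying MIR with $\alpha=1$ gives exactly (2), with products by $\theta$ read as inner products. We define relaxations of $K^m$ and the sets $\Theta_\Gamma(P)\subseteq(0,1)^m$ as before.

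**Theorem 4** *Let $\ell=\lceil4m\log4m\Delta\rceil$. For all columns $a_1,\dots,a_n\in\{1,\dots,\Delta\}^m$ there is $b\in\{1,\dots,\ell\Delta\}^m$ for which the conclusions of Theorem 1 hold for $K^m$ and the aggregated MIR inequalities.*

*Moreover, for every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that the entries are independent and uniform and that $n\le\Delta^m\le2^{n^c}$. Then with probability $1-o(1)$, for this $b$, every relaxation that satisfies these inequalities within a factor $n^c$ has size at least $\Delta^{(1-\varepsilon)m}$.*

*Proof* Statement (3) remains true, because $\{\theta b\}$ is uniformly distributed for every nonzero integer vector $b$. Inequality (4) is valid for $Q(P)$ for the same reason as before. Lemma 4 and Proposition 1 were proved for vectors, so the proof of Theorem 1 gives the first assertion.

For the second assertion, note that $\Delta\ge2$ and $m\log\Delta\le n^c$. Hence $\ell\le\lceil n^{2c}\rceil$ for large $n$. Now apply Lemma 6 with $W=\Delta^m$. □

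The aggregated MIR inequalities are split cuts. Theorem 4 therefore also bounds the size of every relaxation contained in the split closure of $K^m$.

## 7 Concluding remarks

For the random rows of Theorem 2, the essentially linear dependence on $\Delta$ that dynamic programming needs for the convex hull is already forced by a single rounding step. In this range, the short formulas of MIR and mingling cannot be replaced by a substantially smaller linear formulation, even if a polynomial loss in strength is accepted. This supports the practice of generating such cuts only when they are violated.

Our bounds concern linear formulations and use the full range of the parameter $\alpha$. The constants $c$ are small and have not been optimized. We do not determine whether Theorem 1 extends to semidefinite formulations. Nor do we determine the cost of the subfamily of multi-step mingling inequalities whose parameters are coefficients of the row, which contains the facets identified in [3].
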